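# Smooth Constants of Motion: Removing the Discontinuities in Optimization Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Piliouras and Wang showed that invertible gradient descent in $\mathbb R^d$ has $d$ independent invariant functions that are continuous on an open dense subset of the non-critical points. Can the discontinuities be removed, and how many smooth invariants identify an orbit? For objectives with finitely many asymptotic critical values, which include all semialgebraic ones, we construct $d$ invariants that are as smooth as the update rule at *every* non-critical point and independent on an open dense set. For an arbitrary objective we determine exactly where such invariants can be independent, and show that this set can be empty without the finiteness condition. On this set $d+1$ smooth invariants classify all orbits, or $d+2$ if the update reverses orientation. Both numbers are optimal. We also give explicit invariants for step sizes below $1/L$, and treat multiplicative weights update and manifold gradient descent.

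## 1 Introduction

First-order methods are increasingly studied as dynamical systems. This viewpoint explains why they avoid strict saddles [14], and it has also exposed chaos in very small games [18]. Constants of motion offer a finer description than convergence theorems, since they record what an algorithm remembers about its initialization.

The main theorem of Piliouras and Wang [19, Theorem 5.4] provides $d$ such constants for gradient descent in $\mathbb R^d$. They are continuous and independent on an open dense subset of the non-critical points. The construction selects one representative from each orbit, so the resulting map jumps whenever the selection changes. This happens even for $f(x)=\|x\|^2/2$. The theorem says nothing about the location or the measure of the exceptional set. This leads to our question:

*When does a first-order method have a full set of constants of motion that are smooth at every non-stationary point, and how many are needed to tell its orbits apart?*

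**Our results and contributions.** Let $F$ be the set of critical points, and let $L$ bound the Hessian. Our main result is Theorem 5.2.

1. If $f$ has finitely many asymptotic critical values, invertible gradient descent has $d$ invariants that are smooth on all of $\mathbb R^d\setminus F$ and independent on an open dense subset. For coercive Morse functions with finitely many critical points, this subset has full measure.
2. For every $f$ we identify the exact set $R$ on which invariants continuous on $\mathbb R^d\setminus F$ can be independent. On $R$, all orbits are classified by $d+1$ smooth invariants, or by $d+2$ if orientation is reversed.
3. These counts are optimal, "smooth" cannot be replaced by "analytic", and "finitely many" cannot be replaced by "a discrete set of" (Proposition 5.4).
4. For step sizes $\eta<1/L$, every non-critical point has an invariant neighborhood with explicit invariants. For convex $f$ this neighborhood is all of $\mathbb R^d\setminus F$ (Section 4).

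We also treat non-invertible steps, multiplicative weights update (MWU) and manifold gradient descent (Theorems 5.5–5.7).

### 1.1 Related Work

**Invariants in learning dynamics.** The closest work is [19], which builds on Stebe's fundamental sets for a multiplicative update of polynomials [22]. It also represents invariants as series along orbits, without asserting their independence. Conservation laws for continuous-time game dynamics appear in [17]. The laws in [15, 24] are common to all losses or datasets for a given architecture, and [24] shows that few of them survive finite steps. Our invariants depend on the objective and the step size.

**Integrable maps and orbit spaces.** Maps with $d$ independent first integrals are called completely integrable in [4]. Yagasaki [23] develops a broader notion, proves it for linear maps, and announces regional results for nonlinear ones.

Several of our tools are classical. The set $R$ is defined through prolongational limit sets, and Section 4 is a discrete analogue of the parallelization of dispersive flows [1]. That non-Hausdorff orbit spaces obstruct first integrals goes back to Haefliger and Reeb [7]; see [3] for orbit spaces of gradient fields. Orbit manifolds are central to the classification of Morse–Smale diffeomorphisms [2]. We also use Poincaré series, Whitney's construction of smooth functions with a prescribed zero set, and suspensions. Whitney's embedding theorem would classify the orbits in $R$ with $2d$ functions, and the suspension lowers this to the optimal number. The use of generic step sizes in Theorem 5.5 follows [16].

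## 2 Preliminaries

**Notations.** Fix $1\le r\le\infty$. The phase space $M$ is a smooth $d$-manifold or a $d$-dimensional product of simplices, and $M^\circ$ is its interior. For a map $T:M\to M$, we write $F$ for the set of fixed points and $X=M\setminus F$. Points $x,y$ lie on the same *orbit* if $T^kx=T^ly$ for some $k,l\ge0$.

**Invariant Functions.** A map $\Phi$ is *invariant* if $\Phi\circ T=\Phi$. It *separates the orbits* in $G$ if any $x,y\in G$ with $\Phi(x)=\Phi(y)$ lie on the same orbit. We call $d$ functions *independent* at a point if their Jacobian is invertible there.

**Descent Systems.** A *descent system* is a $C^r$ diffeomorphism $T$ of $M$ together with a continuous function $f$ such that $f(Tx)<f(x)$ on $X$. We put
$$f_+(x)=\inf_{n\in\mathbb Z} f(T^nx),\qquad f_-(x)=\sup_{n\in\mathbb Z} f(T^nx),$$
allowing infinite values. These are the limits of $f$ along the forward and backward orbit. The function $f_+$ is upper semicontinuous and $f_-$ is lower semicontinuous.

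**Tame Functions.** For $f\in C^1(\mathbb R^d)$, let $K(f)$ be the set of $c\in\mathbb R$ for which some sequence satisfies
$$f(x_k)\to c,\qquad (1+\|x_k\|)\,\|\nabla f(x_k)\|\to0 .$$
These are the *asymptotic critical values*, among which we count the ordinary ones. We call $f$ *tame* if $K(f)$ is finite.

**Theorem 2.1** ([5, 12]; [21]). *A $C^1$ function on $\mathbb R^d$ that is definable in an o-minimal structure, in particular a semialgebraic one, is tame. A real-analytic function takes finitely many values on the critical points in any compact subset of its domain.*

**Theorem 2.2** (Hadamard; see [10]). *A proper local diffeomorphism $\mathbb R^d\to\mathbb R^d$ is a diffeomorphism.*

In particular, a $C^1$ map whose Jacobian is symmetric and $\succeq cI$ everywhere, with $c>0$, is a diffeomorphism. We also use the Hartman–Grobman and stable manifold theorems for hyperbolic fixed points [20].

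## 3 Domain of Invariant Functions

Orbits that pass close to a saddle follow first its stable and then its unstable manifold. A continuous invariant must therefore take the same value on both. This section shows how to isolate that phenomenon in any descent system.

**Definition 3.1.** A point $x\in X$ is *linked* to $y\in X$ if there are $x_k\to x$ and integers $n_k$ with $|n_k|\to\infty$ and $T^{n_k}x_k\to y$. Let $N$ be the set of points of $X$ linked to some point of $X$. The *regular set* is
$$R=(X\cap M^\circ)\setminus\overline N .$$

Both $N$ and $R$ are invariant, and $R$ is open.

### 3.1 An Obstruction

**Proposition 3.2.** *Let $\Phi:X\to\mathbb R^m$ be continuous and invariant. If $\Phi$ is injective on an open set $U\subset X\cap M^\circ$, then $U\subset R$.*

*Proof.* As $U$ is open, it suffices to show that it misses $N$. Suppose $x\in U$ is linked to $y$. Continuity and invariance give $\Phi(x)=\Phi(y)$.

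Let $B\subset U$ be a closed coordinate ball centered at $x$. The points $T^ny$ are distinct and have the same image under $\Phi$, so at most one lies in $B$. Join $T^{n_k}x_k$ to $y$ by paths $\gamma_k$ in $X$ that shrink to $y$. For large $k$, the path $T^{-n_k}\gamma_k$ starts inside $B$ and ends outside it, so it meets $\partial B$ at a point $w_k$.

Since $\Phi(w_k)\in\Phi(\gamma_k)$, we have $\Phi(w_k)\to\Phi(y)$. A limit point $w\in\partial B$ of the $w_k$ then satisfies $\Phi(w)=\Phi(x)$, contradicting injectivity. ∎

### 3.2 Size of the Regular Set

**Proposition 3.3.** *If $f_+$ and $f_-$ are constant on an open set $U\subset X\cap M^\circ$, then $U\subset R$. If they take finitely many values on $X$, then $R$ is dense in $X$.*

*Proof.* Suppose $x\in U$ is linked to $y$. Passing to a subsequence, and replacing $(T,f)$ by $(T^{-1},-f)$ if necessary, assume $n_k\to+\infty$. Let $c$ be the value of $f_+$ on $U$. For fixed $j$ and large $k$,
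$$c\le f(T^{n_k+1}x_k)\le f(T^{n_k}x_k)\le f(T^jx_k).$$
Letting $k\to\infty$ and then $j\to\infty$ gives $c\le f(Ty)\le f(y)\le c$. This is impossible for $y\in X$.

For the second claim, take a nonempty open subset of $X\cap M^\circ$. By semicontinuity and finiteness, $f_+$ attains its least value there on a nonempty open subset. Within that subset, $f_-$ attains its largest value on a nonempty open set. The first claim applies to this set. ∎

## 4 Explicit Invariant Functions: Level Crossings of Gradient Descent

**Assumption 4.1.** $f\in C^{r+1}(\mathbb R^d)$ and $\|\nabla^2f(x)\|\le L$ in operator norm for all $x$.

Let $T(x)=x-\eta\nabla f(x)$ with $\eta>0$. Taylor's theorem gives
$$f(Tx)\le f(x)-\eta\,(1-\eta L/2)\,\|\nabla f(x)\|^2. \tag{1}$$
In this section $\eta L<1$. Then $DT\succeq(1-\eta L)I$, so $T$ is an orientation-preserving diffeomorphism and $(T,f)$ is a descent system.

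We join the iterates by segments, round the corners, and record where and when the resulting curve crosses a level of $f$. Let $\delta=(1-\eta L)^2/7$. Let $\chi$ be the convolution of $\max(s,0)$ with a smooth even probability density supported in $[-\delta,\delta]$. With $x_n=T^nx$, define
$$P_{n+s}(x)=x_n+\chi(s)(x_{n+1}-x_n)+\chi(-s)(x_{n-1}-x_n),\qquad n\in\mathbb Z,\ |s|\le\tfrac12 .$$
For $c\in\mathbb R$, put $\Sigma_c=\{x\in X:f(x)=c\}$ and $V_c=\{x:f_+(x)<c<f_-(x)\}$. The set $V_c$ is open and invariant, and every $x\in X$ belongs to $V_{f(x)}$.

**Theorem 4.2.** *Let Assumption 4.1 hold and $\eta L<1$. For $x\in V_c$ there is a unique $\tau(x)\in\mathbb R$ such that $z(x)=P_{-\tau(x)}(x)$ lies in $\Sigma_c$. The map $(z,\tau):V_c\to\Sigma_c\times\mathbb R$ is a $C^r$ diffeomorphism, and*
$$z\circ T=z,\qquad \tau\circ T=\tau+1 .$$
*Consequently the invariant map*
$$\big(z_1,\dots,z_{d-1},\ e^{z_d}\cos2\pi\tau,\ e^{z_d}\sin2\pi\tau\big) \tag{2}$$
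*is $C^r$, has rank $d$ everywhere on $V_c$, and separates the orbits in $V_c$. If $f$ is convex and $c>\inf f$, then $V_c=X$.*

Evaluating (2) takes finitely many forward or backward steps and the solution of one monotone scalar equation. For nonconvex $f$, however, these functions need not extend continuously beyond $V_c$. The next section produces invariants on all of $X$.

## 5 Smooth Invariant Functions for First-order Methods

### 5.1 Invariant Functions for Gradient Descent

**Assumption 5.1.** $\eta L<2$, and $T$ is a diffeomorphism.

This holds automatically if $\eta L<1$.

**Theorem 5.2.** *Let Assumptions 4.1 and 5.1 hold, and let $X=\mathbb R^d\setminus F$.*

**(a)** *There are invariants $\varphi_1,\dots,\varphi_{d+1}$ of class $C^r$ on all of $X$, and an open invariant set $G\subset R$ with $R\setminus G$ of measure zero, such that $\varphi_1,\dots,\varphi_d$ are independent at every point of $G$ and $\varphi_1,\dots,\varphi_{d+1}$ separate the orbits in $G$.*

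**(b)** *Let $m=d+1$ if $T$ preserves orientation and $m=d+2$ otherwise. There is a $C^r$ invariant map $R\to\mathbb R^m$ that has rank $d$ everywhere and separates all orbits in $R$. There is also a $C^r$ invariant map $X\to\mathbb R^{m+1}$ with these two properties on $R$.*

**(c)** *A point belongs to $R$ if and only if some continuous invariant map on $X$ is injective near it.*

**(d)** *If $f$ is tame, then $R$ and $G$ are dense in $X$. If $f$ is coercive and has finitely many critical points, all nondegenerate, then $X\setminus R$ is the part of $X$ lying on stable and unstable manifolds of saddles, and $G$ has full measure in $\mathbb R^d$.*

Parts (a) and (d) remove the discontinuities from [19, Theorem 5.4] for every tame objective. For $r=1$, the smoothness we require is the same as in [19].

**Remark 5.3.** The global Hessian bound can be localized. Suppose $f\in C^{r+1}$ is analytic or definable and $\{f\le c+1\}$ is compact. Choose a smooth $g$ with $g(t)=t$ for $t\le c$, with $g'>0$ below $c+1$, and with $g$ constant from $c+1$ on. Then $g\circ f$ is tame and has bounded Hessian. For small $\eta$, its gradient descent agrees with that of $f$ on the forward invariant set $\{f<c\}$. So (a) and (d) give smooth invariants on all of $\{f<c\}\setminus F$, independent on an open dense subset. This covers nonnegative analytic network losses with weight decay.

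**Proposition 5.4.** *Theorem 5.2 is sharp in the following respects.*

1. *Let $f=\|x\|^2/2$ and $\eta=1/2$, so that $R=X$. No $d$ invariants of class $C^1$ on $X$ are independent everywhere. If they are independent somewhere, they do not separate the orbits in any open dense set. Every invariant on $\mathbb R^d$ that is continuous at $0$ is constant.*
2. *Let $d\ge2$, $f=\|x\|^2/2+x_d^2$ and $\eta=1/2$. Then $R=X$, and no $d+1$ continuous invariants separate the orbits in $X$.*
3. *For $f(x,y)=(x^2-y^2)/2$ and $\eta=1/2$, every real-analytic invariant on $X$ is constant.*
4. *For any $\eta,L>0$ with $\eta L<1$, there is a $C^\infty$ Morse function on $\mathbb R^2$ satisfying Assumption 4.1 for which $K(f)$ is closed and discrete and $R=\emptyset$.*

### 5.2 Invariant Functions without Invertibility

In [19], invertibility is asserted for all proper $T$ with $\eta<2/(dL')$, where $L'$ bounds the entries of the Hessian. This needs a correction. Take $d=1$, $\eta=1$ and $f'(0)=0$, and let $f''$ be a bump function with values in $[0,1]$ that equals $1$ on $[-1,1]$. Then $T$ is proper but maps $[-1,1]$ to $0$, so every invariant is constant on that interval.

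Since $L$ can be taken at most $dL'$, the range in [19] lies within $\eta L<2$. An open dense conclusion survives on this whole range in the following form.

**Theorem 5.5.** *Let Assumption 4.1 hold and $\eta L<2$. Suppose that either*

1. *$T$ is a diffeomorphism, or*
2. *$f$ is coercive, $F$ is countable, and $1/\eta$ is not an eigenvalue of $\nabla^2f(x)$ for any $x\in F\cup\mathbb Q^d$.*

*Then there are $d$ invariants on $\mathbb R^d$ that are $C^r$, independent, and separate the orbits on an open dense set.*

The eigenvalue condition excludes only countably many step sizes.

### 5.3 Invariant Functions for Multiplicative Weights Update

Let $M$ be a product of simplices, with coordinates $x_{ij}$ for agent $i$ and action $j$. Let $f$ be $C^{r+1}$ near $M$, and write $g_{ij}=\partial f/\partial x_{ij}$. The exponential and linear variants of MWU are
$$T(x)_{ij}=\frac{x_{ij}\,w(\epsilon_ig_{ij})}{\sum_sx_{is}\,w(\epsilon_ig_{is})},\qquad w(u)=e^{-u}\ \text{ or }\ w(u)=1-u .$$

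**Theorem 5.6.** *For all sufficiently small $\epsilon_i>0$, parts (a) and (b) of Theorem 5.2 hold with $m=d+1$, and (c) holds at interior points. Here $X=M\setminus F$ includes its boundary points. If $f$ is real analytic, for example the potential of a finite potential game, then $G$ is dense in $X$.*

### 5.4 Invariant Functions for Manifold Gradient Descent

**Theorem 5.7.** *Let $M$ be a closed Riemannian manifold with a smooth retraction, let $f\in C^{r+1}(M)$, and let $T(x)=\mathrm{Retr}_x(-\eta\,\mathrm{grad}f(x))$. For all sufficiently small $\eta>0$, parts (a) and (c) of Theorem 5.2 hold. If $f$ has finitely many critical values, then $G$ is dense in $X$.*

### 5.5 Classification of Orbits and Chaos

The discussion in [19] leaves open whether its invariants force scrambled sets to have measure zero. On a noncompact space they do not, even when they are smooth everywhere and classify all orbits.

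Choose a smooth unbounded $u\ge0$ on $\mathbb R$, with $|u'|\le1/2$, that vanishes on $(-\infty,0]$ and has arbitrarily large zeros. Then $h(t)=\int_0^te^{-u}$ is a diffeomorphism of $\mathbb R$. Define $T(h(t))=h(t+1)$. Since $|T'-1|\le e^{1/2}-1<1$, this is gradient descent with $\eta=1$ and $\eta L<1$ for $f'(x)=x-T(x)$. The smooth invariant $\exp(2\pi i\,h^{-1})$ separates all orbits.

For $x\ne y$, however, $|T^nx-T^ny|$ stays within constant factors of $e^{-u(n)}$. Its lower limit is zero and its upper limit is positive. Thus the whole line is a scrambled set.

## 6 Conclusion

For tame objectives, the constants of motion of invertible gradient descent can be made smooth at every non-critical point. For all objectives, linked points are the only obstruction to their independence. We leave two questions open. One is whether $R$ has full measure in $X$ for every definable objective. The other is whether the extra function in the second half of Theorem 5.2(b) is necessary.

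## A Missing Proofs of Section 4

**Proof of Theorem 4.2.** Put $q=\eta L$. We have $\chi(s)=\max(s,0)$ for $|s|\ge\delta$ and $0\le\chi\le\delta$ on $[-\delta,\delta]$. Moreover $\chi'\ge0$ and $\chi'(s)+\chi'(-s)=1$.

For $\delta\le s\le1-\delta$, the definition gives $P_{n+s}(x)=(1-s)x_n+sx_{n+1}$. Hence $P_t(x)$ is well defined and jointly $C^r$, and $P_{t+1}=P_t\circ T$.

For $|s|\le1/2$, the map $P_s$ is a convex combination of $\mathrm{id}$, $T$ and $T^{-1}$. Their Jacobians are symmetric and $\succeq(1-q)I$. So every $P_t$ is a diffeomorphism. It fixes $F$ pointwise and therefore preserves $X$.

*Monotonicity.* We claim that $\frac{d}{dt}f(P_tx)<0$ for $x\in X$. It suffices to consider $t\in[-\delta,1-\delta]$. Write $g=\nabla f(x)$. For $0\le t\le1$,
$$\langle\nabla f(x-t\eta g),g\rangle\ge(1-q)\|g\|^2>0, \tag{3}$$
which settles the case $t\in[\delta,1-\delta]$.

For $|t|\le\delta$, put $h=\nabla f(T^{-1}x)\neq0$. Then $\|g-h\|\le q\|h\|$ and
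$$P_tx=x-\eta\chi(t)g+\eta\chi(-t)h,\qquad \partial_tP_tx=-\eta v,$$
where $v=\chi'(t)g+\chi'(-t)h$ is a convex combination of $g$ and $h$. It follows that
$$\|v\|\le2\|h\|,\qquad \langle g,v\rangle\ge(1-q)^2\|h\|^2,\qquad \|\nabla f(P_tx)-g\|\le3\delta\|h\|.$$
Therefore $\langle\nabla f(P_tx),v\rangle\ge((1-q)^2-6\delta)\|h\|^2>0$, proving the claim.

*The coordinates.* By (3), $f(P_{n+1/2}x)$ lies between $f(x_{n+1})$ and $f(x_n)$. Thus $t\mapsto f(P_tx)$ maps $\mathbb R$ bijectively onto $(f_+(x),f_-(x))$. This gives existence and uniqueness of $\tau$, which is $C^r$ by the implicit function theorem.

The relations for $z\circ T$ and $\tau\circ T$ follow from $P_{t+1}=P_t\circ T$. The map $(z,t)\mapsto P_{-t}^{-1}(z)$ is a $C^r$ inverse of $(z,\tau)$. Viewed as a function of $(z,\tau)\in\mathbb R^{d+1}$, formula (2) is a local diffeomorphism whose fibers are the orbits of $(z,\tau)\mapsto(z,\tau+1)$. This gives the claims about (2).

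*Convex objectives.* For convex $f$ and any $u$, the standard estimate (cf. [13])
$$2\eta\,(f(x_{n+1})-f(u))\le\|x_n-u\|^2-\|x_{n+1}-u\|^2$$
telescopes to give $f_+=\inf f$. Also $\nabla f(Tx)=(I-\eta\bar H)\nabla f(x)$, where $\bar H$ is an average of Hessians and $0\preceq\bar H\preceq LI$. So the gradient norm does not decrease in backward time, and (1) gives $f_-=\infty$ on $X$. ∎

## B Missing Proofs of Section 5

The first two lemmas hold for every descent system.

**Lemma B.1.** *Let $U\subset R$ be open and invariant, and let $\Psi:U\to\mathbb R^m$ be $C^r$ and invariant. There is a $C^r$ invariant $\rho:X\to[0,\infty)$, positive exactly on $U$, such that $\rho\Psi$, extended by zero, is $C^r$ on $X$.*

*Proof.* Let $A\subset R$ and $C\subset X$ be compact. Then $T^nC$ meets $A$ for only finitely many $n$, since otherwise compactness would produce a point of $A$ linked to a point of $C$. Consequently, if $b$ is $C^r$ with compact support in $R$, the series
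$$\mathcal Pb=\sum_{n\in\mathbb Z}b\circ T^n$$
is locally finite *on all of $X$*. It defines a $C^r$ invariant there.

Choose smooth $b_j\ge0$ with compact supports in $U$ such that the sets $\{b_j>0\}$ cover $U$. Both $\mathcal Pb_j$ and $\mathcal P(b_j\Psi)$ vanish outside $U$, and $\mathcal P(b_j\Psi)=(\mathcal Pb_j)\Psi$ on $U$.

Exhaust $X$ by compact sets $C_j$. Choose $\varepsilon_j>0$ so that $\varepsilon_j\mathcal Pb_j$ and $\varepsilon_j\mathcal P(b_j\Psi)$ have $C^{\min(j,r)}$ norm at most $2^{-j}$ on $C_j$. Then $\rho=\sum_j\varepsilon_j\mathcal Pb_j$ and $\rho\Psi=\sum_j\varepsilon_j\mathcal P(b_j\Psi)$ converge in $C^r(X)$. ∎

**Lemma B.2.** *There is a $C^r$ function $\tau:R\to\mathbb R$ with $\tau\circ T=\tau+1$ such that $\tau^{-1}(\mathbb Z)$ has measure zero.*

*Proof.* Take $b_j$ as above for $U=R$, and choose $\varepsilon_j>0$ so that both series
$$\beta=\sum_j\varepsilon_j\sum_nb_j\circ T^n,\qquad \alpha=\sum_j\varepsilon_j\sum_nn\,b_j\circ T^n$$
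converge in $C^r(R)$. Then $\beta>0$, $\beta\circ T=\beta$ and $\alpha\circ T=\alpha-\beta$. So $\tau=-\alpha/\beta$ satisfies the equation.

The sets $\tau^{-1}(a+\mathbb Z)$, for $0\le a<1$, are disjoint, so all but countably many have measure zero. Subtract a suitable $a$ from $\tau$. ∎

The next lemma is standard (cf. [11]). We include a proof to avoid losing a derivative.

**Lemma B.3.** *For an orientation-preserving $C^r$ diffeomorphism $Q$ of $\mathbb R^d$, there is a jointly $C^r$ family of diffeomorphisms $H_s$, $0\le s\le1$, equal to $\mathrm{id}$ near $s=0$ and to $Q$ near $s=1$.*

*Proof.* Let $A(x)=Q(0)+DQ(0)x$, and let $\theta$ be a bump function equal to $1$ near $0$. The $C^1$ norm of $\theta(\cdot/\varepsilon)(A-Q)$ tends to zero with $\varepsilon$. For small $\varepsilon$, the maps $Q+s\,\theta(\cdot/\varepsilon)(A-Q)$, $0\le s\le 1$, are therefore proper local diffeomorphisms, hence diffeomorphisms. They join $Q$ to a map $Q_1$ that equals $A$ near $0$.

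The family $Q(0)+(Q_1(sx)-Q(0))/s$ joins $Q_1$ to $A$. It is jointly $C^r$ because it equals $A(x)$ whenever $sx$ is small. Finally, join $A$ to the identity through affine maps, and concatenate the three families, making them stationary near their endpoints. ∎

**Lemma B.4.** *If $p$ is a hyperbolic saddle of $T$, then every point other than $p$ on its stable or unstable manifold lies in $N$.*

*Proof.* By the Hartman–Grobman theorem and the invariance of $N$, we may work near $p$ with $T(u,v)=(Au,Bv)$, where $A$ and $B^{-1}$ are contractions. For small nonzero $u,v$, the points $(u,B^{-n}v)$ tend to $(u,0)$, and their $n$-th iterates $(A^nu,v)$ tend to $(0,v)$. So $(u,0)$ and $(0,v)$ are linked to each other. ∎

### Proof of Theorem 5.2

We prove (a) and (c) for every descent system, with (c) at interior points. We prove (b) whenever $M^\circ$ is diffeomorphic to $\mathbb R^d$. Let $\tau$ be as in Lemma B.2.

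**(a)** Choose an open set $W\subset M^\circ$ of full measure and a smooth embedding $\kappa:W\to\mathbb R^d$. If $M=\mathbb R^d$, take the identity. In general, take a locally finite cover by coordinate balls $B_j$ with smooth boundaries, and embed the sets $B_j\setminus\bigcup_{i<j}\overline{B_i}$ disjointly.

Put $D=\{x\in R\cap W:0<\tau(x)<1\}$. The open sets $T^nD$ are disjoint, and their union $U$ has full measure in $R$. Define $y:U\to\mathbb R^d$ by $y(T^nx)=\kappa(x)$ for $x\in D$. This is an invariant local diffeomorphism that separates the orbits in $U$.

Apply Lemma B.1 to $y$, and for $a\in\mathbb R^d$ set
$$(\varphi_1,\dots,\varphi_d)=\rho\,(y-a),\qquad \varphi_{d+1}=\rho .$$
These functions are invariant and $C^r$ on $X$. On $U$ they determine $y$, so they separate the orbits there.

In the coordinate $y$ on $D$, the Jacobian determinant of the first $d$ functions is
$$\rho^{d-1}\big(\rho+\langle\nabla\rho,\,y-a\rangle\big).$$
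Since $\rho>0$, for each $y$ the set of $a$ where this vanishes is empty or a hyperplane. By Fubini's theorem, some $a$ makes it nonzero almost everywhere on $D$. Let $G\subset U$ be the open invariant set where $\varphi_1,\dots,\varphi_d$ are independent.

**(b)** Identify $M^\circ$ with $\mathbb R^d$. Let $S$ be the identity if $T$ preserves orientation, and the reflection in the last coordinate otherwise. Apply Lemma B.3 to $ST$, and define
$$T_t=S^nH_{t-n}T^n,\qquad n\le t\le n+1 .$$
The definitions agree near integer times, so this is a jointly $C^r$ family of diffeomorphisms. It satisfies $T_{t+1}=S\,T_t\,T$.

For $x\in R$, put $z(x)=T_{-\tau(x)}(x)$. Then $z(Tx)=Sz(x)$. The map $J=(z,\tau):R\to\mathbb R^{d+1}$ has the $C^r$ left inverse $(z,t)\mapsto T_{-t}^{-1}(z)$. Thus $J$ is an injective immersion, and
$$J\circ T=\sigma\circ J,\qquad \sigma(z,t)=(Sz,t+1).$$

It remains to find an immersion $E:\mathbb R^{d+1}\to\mathbb R^m$ whose fibers are the orbits of $\sigma$. If $S$ is the identity, use (2). Otherwise take
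$$E(z,t)=\big(z_1,\dots,z_{d-1},\ e^{z_d\cos\pi t}e^{2\pi it},\ z_d\sin\pi t\big)\in\mathbb R^{d-1}\times\mathbb C\times\mathbb R .$$
This map is $\sigma$-invariant. Its complex coordinate determines $t$ modulo $1$. Once $t$ is chosen, $z_d$ is recovered from $z_d\cos\pi t$ and $z_d\sin\pi t$. The recovery is locally smooth, so $E$ is an immersion with the required fibers.

The map $\Psi=E\circ J$ is invariant and has rank $d$. If $\Psi(x)=\Psi(x')$, then $J(x')=\sigma^nJ(x)=J(T^nx)$ for some $n$, so $x'=T^nx$.

Finally, Lemma B.1 gives the $C^r$ invariant $(\rho\Psi,\rho)$ on $X$. On $R$ it determines $\Psi$ by division, so it has rank $d$ and separates the orbits there.

**(c)** One direction is Proposition 3.2. Conversely, let $x\in R$, and take a coordinate ball $B\subset R$ around $x$ on which $\tau$ varies by less than $1$. The sets $T^nB$ are disjoint, so the coordinates on $B$ extend to an invariant map $\Psi$ on their union. The map $(\rho\Psi,\rho)$ from Lemma B.1 is injective on $B$.

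**(d)** We first show that every finite value $c=f_\pm(x)$ lies in $K(f)$. Along the corresponding half-orbit, put $s_n=\|x_{n+1}-x_n\|=\eta\|\nabla f(x_n)\|$. By (1), $\sum s_n^2<\infty$.

If $c\notin K(f)$, there is $\gamma>0$ with $(1+\|x_n\|)s_n\ge\gamma$ for all large $|n|$. Hence
$$\left|\frac{1+\|x_{n+1}\|}{1+\|x_n\|}-1\right|\le\frac{s_n}{1+\|x_n\|}\le\frac{s_n^2}{\gamma}.$$
The right side is summable, so $\log(1+\|x_n\|)$ is bounded along the half-orbit. Then $s_n$ is bounded away from zero for large $|n|$, a contradiction.

For tame $f$, the functions $f_\pm$ therefore take finitely many values. Proposition 3.3 shows that $R$ is dense in $X$, and $G$ is dense in $R$ by (a).

Now let $f$ be coercive with finitely many critical points, all nondegenerate. Then $f$ is tame, and its critical points are hyperbolic because $\eta L<2$. A half-orbit with finite limiting value is bounded, has steps tending to zero, and accumulates only on $F$. So it converges to a critical point.

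Let $x\in X$ lie on no stable or unstable manifold of a saddle. Its forward orbit converges to a sink, so $f_+$ is constant near $x$. Its backward orbit either converges to a source or has $f_-(x)=\infty$. In both cases $f_-$ is constant near $x$; in the second case this follows from semicontinuity and the finiteness of its range. Thus $x\in R$ by Proposition 3.3.

All other points of $X$ lie in $N$ by Lemma B.4. They are covered by countably many $C^1$ discs of dimension less than $d$, so they form a set of measure zero. ∎

### Proof of Proposition 5.4

In items 1 and 2, $f_+=0$ and $f_-=\infty$ on $X$, so $R=X$. The orbit space $Y=X/T$ is a closed $d$-manifold.

**1.** A $C^1$ invariant $X\to\mathbb R^d$ descends to a map $\varphi:Y\to\mathbb R^d$. Its image is compact, so $\varphi$ is not a local diffeomorphism everywhere.

If $\varphi$ has rank $d$ somewhere, its image has nonempty interior. By Sard's theorem, the image contains a regular value. The mod 2 degree of $\varphi$ is zero, so this value has at least two preimages [6, 9]. Disjoint neighborhoods of these preimages map diffeomorphically onto one ball. An open dense subset of $Y$ meets each neighborhood in a set whose image is open and dense in that ball. The two images intersect, so $\varphi$ is not injective on that subset.

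The last claim holds because every orbit converges to $0$.

**2.** Here $T=\mathrm{diag}(\frac12,\dots,\frac12,-\frac12)$, so $Y$ is non-orientable. Separating invariants would embed $Y$ in $\mathbb R^{d+1}$. By Alexander duality, no closed non-orientable $d$-manifold admits such a topological embedding [8, §3.3].

**3.** Here $T(x,y)=(x/2,3y/2)$. An invariant $\varphi$ satisfies
$$\varphi\big(x,(2/3)^ny\big)=\varphi\big(2^{-n}x,y\big),\qquad x,y>0. \tag{4}$$
Letting $n\to\infty$ shows that $\varphi$ takes one constant value on the two positive half-axes. Subtract this constant.

Suppose $\varphi$ is analytic and not identically zero. Since $X$ is connected, there are least integers $k,l\ge1$ such that $\partial_y^k\varphi(x,0)\ne0$ for some $x>0$ and $\partial_x^l\varphi(0,y)\neq0$ for some $y>0$. For these $x$ and $y$, the two sides of (4) are asymptotic to nonzero multiples of $(2/3)^{nk}$ and $2^{-nl}$. This forces $3^k=2^{k+l}$, which is impossible.

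**4.** Let $v(t)=\exp(1-1/(1-t^2))$ for $|t|<1$, and $v(t)=0$ otherwise. On $(-1,1)$, the function $v''$ has the sign of $3t^4-1$. The mean of $v'$ on $(-1,0)$ is $1$, and $v'\le0$ for $t\geq0$. So $v'=1$ at exactly two points $a<a'$, and $v''(a)>0>v''(a')$. We take
$$f(x,y)=\varepsilon\Big(-x+\sum_{k\ge1}v(x-A_k)\,v(y-q_k)\Big),\qquad A_0=0,\quad A_k>A_{k-1}+3 .$$
The bumps have disjoint supports, so a small $\varepsilon>0$ ensures Assumption 4.1 for every choice of centers.

The critical points are the nondegenerate saddles $p_k=(A_k+a,q_k)$ and the nondegenerate maxima $(A_k+a',q_k)$. The gradient is bounded away from zero outside any fixed distance from these points. Hence $K(f)=f(F)$, which is closed and discrete.

On the ray $\{y=q_k,\ A_{k-1}+1<x<A_k+a\}$, the map $T$ preserves $y$, is increasing in $x$, and moves points to the right. This ray therefore lies in the stable manifold of $p_k$.

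Let $U_1,U_2,\dots$ be a base of open discs. We choose the centers inductively so that some $w_k\in U_k\setminus\{p_k\}$ converges to $p_k$.

Consider the function with only the first $k-1$ bumps. It has no local minima, so the points converging to its critical points form a set of measure zero. Choose $w_k\in U_k$ outside that set. The function tends to $-\infty$ along the orbit of $w_k$, since otherwise (1) would force convergence to one of the finitely many critical points. So the orbit reaches the region $x>A_{k-1}+1$, and then moves horizontally at some height $q_k$.

Choose $A_k>A_{k-1}+3$ so large that the new bump lies to the right of the orbit of $w_k$, up to and including its first point in that region. Require also that it lie to the right of the bounded forward orbits of $w_1,\dots,w_{k-1}$. After adding this bump, $w_k$ converges to $p_k$, and the earlier orbits are unchanged.

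For the final function, every $w_k$ lies in $N$ by Lemma B.4. Thus $N$ is dense and $R=\emptyset$. ∎

### Proof of Theorem 5.5

The closed set $Z=\{\det DT=0\}$ is empty in case 1 and misses $\mathbb Q^d$ in case 2. So $T$ is a local diffeomorphism on an open dense set. By induction, every $T^{-j}Z$ is closed and nowhere dense.

Call an open ball $U$ *good* if it meets each orbit at most once and every $T^k|_U$, $k\ge0$, is a local diffeomorphism.

*Every nonempty open set $O$ contains a good ball.* We first find a ball $U\subset O$, an integer $n\ge0$, and a set $B$ disjoint from $Z$ on which $T$ is injective, such that
$$T^jU\subset B\qquad\text{for all } j\ge n .$$
In case 1, take $B=\mathbb R^d$ and $n=0$.

In case 2, each forward orbit is bounded and has steps tending to zero. Its accumulation set is a connected subset of the countable set $F$, so the orbit converges. For each $p\in F$, choose a closed ball $B_p$ centered at $p$ and disjoint from $Z$ on which $T$ is injective. The countably many closed sets $\{x:T^jx\in B_p\text{ for all }j\ge n\}$ cover $\mathbb R^d$. By Baire's theorem, one of them contains a ball in $O$.

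Shrink $U$ so that it misses $\bigcup_{j<n}T^{-j}Z$ and $T^n|_U$ is injective. All iterates are now local diffeomorphisms on $U$. If $T^nU\subset F$, then $U$ is good. Otherwise, shrink $U$ around a point whose $n$-th iterate is not fixed, so that
$$\sup_U f\circ T^{n+1}<\inf_U f\circ T^n. \tag{5}$$
Suppose $T^ku=T^lu'$ with $u,u'\in U$. We may assume $n\le k\le l$. Injectivity on $B$ gives $T^nu=T^{n+l-k}u'$. By (5) and descent, $l=k$. Hence $u=u'$, and $U$ is good.

*The invariants.* For a good ball $U$, the union $[U]$ of the orbits meeting it equals $\bigcup_{j,k\ge0}T^{-j}(T^kU)$, which is open. Let $\pi_U(x)$ be the unique point of $U$ on the orbit of $x\in[U]$. Locally $\pi_U=(T^k|_U)^{-1}\circ T^j$. So $\pi_U$ is $C^r$, with invertible Jacobian outside the meager set $\bigcup_jT^{-j}Z$.

Choose a maximal family of good balls for which the sets $[U]$ are disjoint. Their union is dense, since a good ball outside it could be added to the family. Put $\varphi=\pi_U$ on each $[U]$, and $\varphi=0$ elsewhere. Then $\varphi$ is invariant, and it separates the orbits in the union. Its components are independent on an open dense subset. ∎

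### Proofs of Theorems 5.6 and 5.7

In a descent system on a compact space, any accumulation point $y$ of a half-orbit of $x$ satisfies $f(Ty)=f(y)=f_\pm(x)$. Hence $f_\pm$ take values in $f(F)$. By Proposition 3.3 and the generality in which (a)–(c) were proved, it suffices to verify the descent system property, the orientation for MWU, and the finiteness of $f(F)$.

**MWU.** As $\max_i\epsilon_i\to0$, the map $T$ tends to the identity in $C^1(M)$. Since $M$ is convex, for small learning rates $T$ is injective with positive Jacobian determinant. It preserves supports, so $T(M^\circ)=T(M)\cap M^\circ$ is both open and closed in $M^\circ$. Thus $T(M^\circ)=M^\circ$, and $T(M)=M$ by compactness. So $T$ is an orientation-preserving diffeomorphism, and $M^\circ$ is diffeomorphic to $\mathbb R^d$.

For small learning rates, $\frac12\le w\le2$ and $-2\le w'\le-\frac12$ on an interval containing all the arguments $\epsilon_ig_{ij}$. Write
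$$w_{ij}=w(\epsilon_ig_{ij}),\qquad W_i=\sum_sx_{is}w_{is},\qquad v_i=\sum_{j,s}x_{ij}x_{is}(g_{ij}-g_{is})^2 .$$
The step $\Delta=Tx-x$ satisfies $\Delta_{ij}=W_i^{-1}\sum_sx_{ij}x_{is}(w_{ij}-w_{is})$. Symmetrizing in $j,s$ and applying the Cauchy–Schwarz inequality give, respectively,
$$\sum_jg_{ij}\Delta_{ij}\le-\frac{\epsilon_iv_i}{8},\qquad \sum_j|\Delta_{ij}|\le4\epsilon_i\sqrt{v_i}.$$
If $L$ bounds the Hessian on $M$, Taylor's theorem yields
$$f(Tx)-f(x)\le-\sum_i\epsilon_i\Big(\frac18-8L\epsilon_i\Big)v_i .$$
For small learning rates this is negative unless every $v_i$ vanishes, in which case $x$ is fixed. So $(T,f)$ is a descent system.

Every fixed point has all $v_i=0$. It is therefore critical for the restriction of $f$ to the affine hull of the smallest face containing it. There are finitely many faces, each compact. For analytic $f$, Theorem 2.1 shows that $f(F)$ is finite.

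**Manifold gradient descent.** As $\eta\to0$, the map $T$ tends to the identity in $C^1$. The diffeomorphisms of a closed manifold form a $C^1$-open set [9, Chapter 2], so $T$ is a diffeomorphism for small $\eta$. By compactness, there is $C$ such that
$$f(\mathrm{Retr}_x s)\le f(x)+\langle\mathrm{grad}f(x),s\rangle+C\|s\|^2\qquad\text{for }\|s\|\le1 .$$
For small $\eta$ this gives $f(Tx)\le f(x)-\frac\eta2\|\mathrm{grad}f(x)\|^2$. Thus $(T,f)$ is a descent system, and $f(F)$ is the set of critical values. ∎
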